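# Inferring the Nonsolvable Dynamics of Permutation Environments Through an Arbitrary Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robot whose actions permute $n$ hidden variables and whose only sensation is an unknown function of all of them. The number of states, the diversity and the rank of such an environment can all be exponential in $n$. We show that the effects of the actions can often be inferred anyway, without first learning the sensor.

When the variables are binary and the actions generate the symmetric or alternating group, we recover the permutations and the current values exactly, up to renaming. No reset, teacher or inverse actions are needed. By a recent diameter bound, the time is polynomial in $n$, the number of actions and $1/\epsilon$. Here $\epsilon$ is a lower bound on the probability that two random states give different sensations.

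For any group and any sensor, provided the actions have known inverses, we infer the dynamics apart from a solvable factor and a subgroup that changes the sensation with probability at most $\epsilon$. The time is quasi-polynomial in $n$ and polynomial in $1/\epsilon$, the number of actions and the diameter of the group. The solvable factor cannot simply be dropped from this statement: we prove a $2^{\Omega(n^{1/3})}$ lower bound for certain nilpotent groups.

Finally, if the robot can overwrite one binary variable, every transitive group of moves can be inferred in polynomial time through any sensor that is not nearly constant.

**Key Words and Phrases:** Black-box groups, diversity-based representation, finite automata, learning theory, permutation automata

## 1. Introduction

We study a robot that must discover what its actions do without knowing what its sensor measures.

Rivest and Schapire [1994] showed that a robot can master an enormous environment, such as Rubik's Cube, by inventing its hidden state variables. Their method succeeds because each sensation is itself one of the variables, for instance the color of one tile. Suppose the sensor reports a majority vote of many tiles instead. The mechanics of the world are unchanged, but its diversity can become exponential.

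We separate the mechanics from the sensor. An arbitrary sensor cannot be learned, since it need not have a short description. It can still be used to tell whether two action sequences have the same effect, and this is often enough.

Let $G$ be the group of permutations of the $n$ variables generated by the actions, and let $\Delta$ be its diameter. All of our procedures are randomized. Their running times are also polynomial in the number of actions and in $\log(1/\delta)$, where $\delta$ bounds the probability of error.

In Section 4 the variables are binary and $G$ is $A_n$ or $S_n$, as it is for almost all choices of two or more permutations [Dixon 1969]. Suppose two random states are sensed differently with probability at least $\epsilon$. We recover the actions and the current state, up to renaming, in time polynomial in $n$, $\Delta$ and $1/\epsilon$ (Theorem 1). For these groups $\Delta$ is now known to be polynomial in $n$. What remains is the static problem of learning the sensor from queries.

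In Section 5 the group and the sensor are arbitrary, but the actions must have known inverses. In time $\exp(O(\log^4 n))\cdot\mathrm{poly}(\Delta,1/\epsilon)$ we account for all of $G$ except a solvable factor and a subgroup that the sensor notices with probability at most $\epsilon$ (Theorem 3). For transitive $G$, the diameter is itself quasi-polynomial. We then show that no such result can hold for all nilpotent groups (Theorem 4).

In Section 6 we show that the ability to paint one binary variable removes this obstacle for transitive groups (Theorem 5).

## 2. Previous Work

Angluin [1987] learns an automaton in time polynomial in its number of states, using a reset and a teacher. Rivest and Schapire [1993; 1994] remove the reset, remove the teacher for permutation automata, and obtain bounds polynomial in the diversity. Beimel et al. [2000], again with a reset and a teacher, obtain bounds polynomial in the *rank* of the matrix of test outcomes. The rank is at most the number of states and at most the diversity. Predictive state representations [Littman et al. 2001] rest on a similar linear structure. All three parameters are exponential in the example of Section 3.2.

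Helmbold et al. [1992] learn certain commutative automata with exponentially many states, using counterexamples and a special accepting set. The idea that an agent can find the group of its own motions through uninterpreted sensors goes back to Poincaré. Philipona et al. [2003] develop it for smooth systems.

Our methods are closest to those for black-box groups. Beals and Babai [1993] and Babai and Beals [1999] map out the nonabelian structure of such a group and identify its abelian parts as the obstacle. From that theory we borrow the action on a small conjugacy class and the descent into normal subgroups by commutators. We also borrow the extraction of 3-cycles by powering [Bratus and Pak 2000; Beals et al. 2003] and random subproducts [Babai et al. 1995].

Those algorithms multiply, invert and compare group elements at unit cost. A robot has no equality test, and it must physically perform each word, so a short straight-line program may take it exponentially long. To keep words short, we adapt the balanced commutators with which Kozma and Thom [2016] construct short laws for $S_n$. A law must vanish everywhere, whereas our words must survive in exactly one simple factor.

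Our lower bound uses the collision arguments of Simon [1997] and Shoup [1997].

## 3. Environments with Arbitrary Sensors

### 3.1 Definitions

An *environment* has $n$ hidden variables with values in a finite set, and a set $B$ of *basic actions*. Each basic action permutes the variables. These permutations generate a group $G\le S_n$, acting on the right. The *states* $Q$ are the assignments reachable from the initial one. The *sensor* is any function $p$ on $Q$.

The robot may perform an action or read $p$ at the current state. It has no reset and no teacher. A *word* is a sequence of basic actions, and we use the same letter for a word and for its value in $G$. The robot is given $n$ and a bound $\Delta$ on the diameter of the undirected Cayley graph of $G$. It has *undo* if each basic action has a known inverse in $B$.

Every strongly connected permutation environment of Rivest and Schapire has this form, with $n$ equal to its diversity. As in their work, a *perfect model* predicts the sensation after every word.

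We write $g^h=h^{-1}gh$ and $[g,h]=g^{-1}g^h$. The normal closure of $g$ is $\langle g^G\rangle$. The last term of the derived series of $H$ is $H^\infty$, and the largest solvable normal subgroup is $\mathrm{Rad}(H)$. For normal subgroups, $(HH')^\infty=H^\infty H'^\infty$. *Simple* means nonabelian simple, and a *semisimple* group is a direct product of simple groups.

We use the following theorem of Liebeck and Shalev [2001] several times.

> **(LS)** Every element of a finite simple group $S$ is a product of $O(\log|S|)$ members of any given nontrivial conjugacy class.

### 3.2 An Example Environment

In the *Majority World* there are $n=8m$ bits, half of them ones, and $G=S_n$. The sensor is true when at least $2m$ of the first $4m$ bits are ones. Thus states and tests both correspond to $4m$-subsets $X$ and $Y$ of the positions, and the outcome is true when $|X\cap Y|\ge 2m$.

Fix two $3m$-subsets $X_0,Y_0$ of the last $6m$ positions with $|X_0\cap Y_0|=m$. Let $X',Y'$ range over the $m$-subsets of the first $2m$ positions. The test $Y'\cup Y_0$ succeeds at the state $X'\cup X_0$ exactly when $X'=Y'$. Hence the rank over every field is at least $\binom{2m}{m}$, and so are the diversity and the number of states.

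### 3.3 Visibility

For $g\in G$ and a subgroup $H$, define
$$d(g)=\Pr_{q\in Q}[\,p(qg)\ne p(q)\,],\qquad \bar d(g)=\mathop{\mathbb E}_{h\in G}d(g^h),\qquad v(H)=\mathop{\mathbb E}_{h\in H}d(h).$$
We call $v(H)$ the *visibility* of $H$.

**LEMMA 1.**

(a) *The functions $d$ and $\bar d$ are subadditive and unchanged by inversion.*

(b) *If $H\le H'$, then $v(H)\le v(H')$. If $H$ and $H'$ are normal, then $v(HH')\le v(H)+v(H')$.*

(c) *If $H$ is normal, then $v(H)$ is the average of $\bar d$ over $H$, and $\bar d(g)\le 2v(H)$ for all $g\in H$.*

(d) *The sensor agrees with some $H$-invariant function on all but a fraction $v(H)$ of the states.*

PROOF. Part (a) holds because $qg$ is uniform whenever $q$ is.

Let $f_\sigma$ be the indicator of sensation $\sigma$, and let $\Pi_H$ be the orthogonal projection of $L^2(Q)$ onto the $H$-invariant functions. Then $1-v(H)=\sum_\sigma\|\Pi_Hf_\sigma\|^2$, which gives monotonicity. The product of independent uniform elements of $H$ and $H'$ is uniform in $HH'$, which completes (b).

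The first claim of (c) follows from normality. For the second, write any conjugate $g'$ of $g$ as $h\cdot h^{-1}g'$ with $h$ uniform in $H$. For (d), take the most frequent sensation on each $H$-orbit. □

### 3.4 Update Graphs

An *update graph* $U$ is a finite set of vertices with one permutation of them for each basic action. Its *kernel* $K(U)$ consists of the values in $G$ of the words that fix every vertex. This is a normal subgroup of $G$, and it measures what $U$ fails to record.

If $K(U)=1$, a robot that tracks the permutation of $U$ has a complete state representation: that permutation determines the state. If $v(K(U))\le\epsilon$, then by Lemma 1(d) it determines the sensation up to error $\epsilon$.

### 3.5 Random Walks

**LEMMA 2.** *Consider the walk that at each step, with equal probability, does nothing or performs a random basic action. After $O(|B|\Delta^2(n\log n+\log(1/\eta)))$ steps, its value is within $\eta$ of uniform on $G$ in total variation.*

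PROOF. Let $T$ be the operator that averages over the basic actions. The spectral gap of $(T+T^*)/2$ is at least $1/(2|B|\Delta^2)$ [Diaconis and Saloff-Coste 1993, Corollary 1]. So for $f$ orthogonal to the constants,
$$\left\|\tfrac12(f+Tf)\right\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,Tf\rangle\le\Big(1-\frac1{4|B|\Delta^2}\Big)\|f\|^2 .$$
Since $|G|\le n!$, the claim follows. □

The cost is logarithmic in $1/\eta$, so from now on we treat these *random elements* as exactly uniform. The robot can estimate $d(w)$ for any word $w$ by repeatedly performing a random element, sensing, performing $w$, and sensing again.

Two known bounds eliminate $\Delta$ from our running times. They are not used in any other way.

- If $G$ is transitive, its diameter is $\exp(O(\log^4n\log\log n))$ [Helfgott and Seress 2014, Corollary 1.2].
- Every generating set of $A_n$ gives diameter $n^{O(1)}$ [Bucić et al. 2026]. The same follows for $S_n$, because the Schreier generators of $A_n$ have length at most three.

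## 4. Inference for the Symmetric and Alternating Groups

### 4.1 Inference from a Small Conjugacy Class

Rivest and Schapire build their update graph from the translates of a predicate. We build ours from the conjugates of a word $y$. Suppose for now that we have undo and an oracle for equality.

```
CLASS(y, c):
  V ← {empty word}
  while some a in V has no outgoing b-edge, for some b in B
    if y^(ab) equals y^(a') for some a' in V
      then draw a b-edge from a to a'
      else add ab to V and draw a b-edge from a to ab
    if |V| > c then abort
  abort unless every basic action permutes V
```

Suppose the oracle decides equality in a quotient $G/R$. If $y$ has at most $c$ conjugates there, the procedure returns the action of $G$ on them, and otherwise it aborts. The kernel of the returned graph consists of the elements that centralize $\langle y^G\rangle$ modulo $R$. At most $|B|c^2$ comparisons are made.

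Three difficulties remain. We need inverses, we need to test equality through the sensor, and we need a short word $y$ with few conjugates.

**LEMMA 3.** *Let $k\ge 11$ and let $u$ be uniform in $A_k$.*

(a) *For some $e\le k$, the power $u^e$ is a 3-cycle with probability at least $1/(9k)$.*

(b) *For every prime $\ell$, there is an $e\le k$ not divisible by $\ell$ such that $\Pr[u^e=1]\ge1/(3k)$.*

PROOF. For (a), choose $e\in[k-6,k-3]$ coprime to 6. The permutations with one 3-cycle, one $e$-cycle and $f\le3$ fixed points have density $2/(3e\,f!)$. For (b), the two odd numbers in $[k-3,k]$ are coprime, so one of them, $e$, is not divisible by $\ell$. The $e$-cycles have density $2/(e\,(k-e)!)$. □

### 4.2 The Inference Procedure

**THEOREM 1.** *Suppose that the variables are binary, $n\ge11$, and $G$ is $A_n$ or $S_n$. Suppose that two independent uniform states give different sensations with probability at least a given $\epsilon>0$.*

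*Then, without undo, in time polynomial in $n$, $|B|$, $\Delta$, $1/\epsilon$ and $\log(1/\delta)$, and with probability at least $1-\delta$, the robot finds the permutation performed by each action and the current value of each variable. Both are found up to a renaming of the variables and an exchange of 0 with 1. The robot can then reach any chosen state of $Q$ in polynomial time.*

PROOF. The set $Q$ consists of all strings of a fixed weight. The group $A_n$ is transitive on it, so $v(A_n)\ge\epsilon$.

If $g\ne1$, some commutator $[g,h]$ is a nontrivial element of $A_n$. By (LS), every element of $A_n$ is then a product of $O(n^2)$ conjugates of $g^{\pm1}$. Lemma 1 gives
$$\bar d(g)\ge\beta\quad\text{for all } g\neq1,\qquad\text{where }\beta=\Omega(\epsilon/n^2).$$

*Testing whether $w=1$.* Let $m$ be the odd member of $\{n-1,n\}$. Draw random elements $a$ and $r$, and put $\tilde a=r(ar)^{m-1}$. Then $a\tilde a=(ar)^m$. Whatever $a$ is, $ar$ is an $m$-cycle with probability at least $1/n$, and in that case $\tilde a=a^{-1}$.

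Estimate $d(aw\tilde a)$ and $d(a\tilde a)$ to within $\beta/10$. Declare $w\ne1$ if the estimates differ by more than $\beta/4$.

If $w=1$, the two quantities are equal, whether or not $\tilde a$ is an inverse. If $w\ne1$, then $d(awa^{-1})\ge\beta/2$ for at least a fraction $\beta/2$ of all $a$. So with probability at least $\beta/(2n)$, the first quantity is at least $\beta/2$ and the second is zero. Repetition gives a reliable test in polynomial time.

*Finding inverses.* For each $b\in B$, draw random elements $r$ until the test reports $(br)^m=1$. Then $r(br)^{m-1}$ is an inverse of $b$. We can now invert and compare arbitrary words.

*Finding the permutations.* Draw $y=u^e$, with $u$ a random element and $e$ as in Lemma 3(a). If $y\ne1$, run CLASS$(y,n^3)$. A trial succeeds with probability at least $1/(18n)$.

The normal closure of any $y\neq 1$ contains $A_n$ and so has trivial centralizer. A successful trial therefore gives an explicit permutation group isomorphic to $G$. Given a black-box copy of $A_n$ or $S_n$, the Las Vegas algorithm of Beals et al. [2003] computes an isomorphism to the natural representation in polynomial time. We run it on our copy, which requires no experiments. Every automorphism of $G$ is induced by $S_n$, so we obtain the true permutations up to renaming.

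We can now evaluate words without performing them. By sampling, powering and conjugating, we find a word of polynomial length for every 3-cycle, and hence for every even permutation.

*Finding the values.* Let $q$ be the current state and $c$ a 3-cycle. Then $qc=q$ exactly when the three variables moved by $c$ are equal. Otherwise $q$ and $qc$ are *neighbors*: they differ by exchanging a 0 with a 1.

The group $A_n$ is transitive on ordered pairs of neighbors. Join two uniform states by a uniformly chosen shortest path of neighbors. The path has at most $n/2$ steps, and by symmetry each step is a uniform pair of neighbors. So a uniform pair of neighbors is sensed differently with probability at least $2\epsilon/n$.

The robot therefore decides whether $qc=q$ by comparing $p(qg)$ with $p(qcg)$ for random elements $g$, undoing each word after the reading. Some triple of variables is constant. Testing two of its members with each other variable determines $q$ up to complementation.

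Finally, any state of $Q$ is reached from $q$ by an even permutation, for which we have a word. □

### 4.3 Perfect Models

After Theorem 1, the robot can query the sensor at any point of $Q$. Any method that learns the sensor from such queries now gives a perfect model.

In the Majority World, an exchange within either half of the positions never changes the sensation. An exchange between the halves changes it with probability at least $1/(4n)$. Sampling finds the two halves, and one more query tells which half is counted. Thus this environment is learned in polynomial time. Here is a broader class.

**COROLLARY 1.** *In Theorem 1, suppose that the number of ones lies between $n/4$ and $3n/4$. Suppose that the sensor is a nonconstant Boolean decision tree of depth $k$, with $2k+1\le n/8$, that depends on at most $n/4$ variables. Then a perfect model can be inferred in time polynomial in $n$, $|B|$, $\Delta$, $2^k$ and $\log(1/\delta)$.*

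PROOF. Any assignment to $s\le n/8$ variables has probability at least $8^{-s}$ in $Q$. So we may take $\epsilon=8^{-2k}$.

Let $i$ be a relevant variable and $j$ an irrelevant one. There is a binary string on which exchanging $i$ and $j$ changes the value of the tree. The two paths taken, together with $i$ and $j$, involve at most $2k+1$ variables. So this exchange matters on at least a fraction $8^{-2k-1}$ of $Q$. An exchange of two irrelevant variables never matters.

Sampling therefore identifies the irrelevant variables: they are those with at least $n/2$ partners for which the exchange is never seen to matter. Every assignment to the relevant variables extends to a state of $Q$, so the robot has unrestricted membership queries to the tree. Kushilevitz and Mansour [1993] learn a tree of depth $k$ exactly from such queries, in time polynomial in $n$ and $2^k$. □

## 5. Inference for General Groups

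In this section $G$ is arbitrary, and *we assume that the robot has undo*.

A general group may have many layers, each containing many simple factors. We construct a word that vanishes in all the upper layers and in all but one factor of a chosen layer. The construction is blind: the sensor is used only afterward. By adding idle variables, we may assume that $n$ exceeds any fixed constant.

### 5.1 Sections of the Symmetric Group

A *section* of $S_n$ is a quotient of a subgroup. Consider the subnormal series of a group $H$ in which every factor is solvable or semisimple. The *height* $\lambda(H)$, also called the nonsolvable length, is the least possible number of nontrivial semisimple factors in such a series. It does not increase on passing to normal subgroups or quotients.

For a perfect group $P\ne1$, let $P^*$ be the intersection of its maximal normal subgroups. Then $P/P^*$ is semisimple. The top nontrivial factor of any series of the above kind for $P$ is semisimple, so the term below it contains $P^*$. Hence
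$$\lambda(P^*)\le\lambda(P)-1. \tag{1}$$

**LEMMA 4.** *There is a bound $\nu=n^{O(\log n)}$ such that every section $H$ of $S_n$ has the following properties.*

(a) *It has fewer than $n/2$ nonabelian composition factors, and $\lambda(H)\le\log_2n$.*

(b) *Its derived series reaches $H^\infty$ within $\rho=\lceil2\log_2n\rceil$ steps.*

(c) *Suppose $H$ is simple. Call an element* small *if it has prime order and at most $\nu$ images under $\mathrm{Aut}(H)$. Let $u$ be uniform in $H$. For some $e\le n$, the power $u^e$ is small with probability at least $1/\nu$. For each prime $\ell$, there is an $e\le n$ not divisible by $\ell$ with $\Pr[u^e=1]\ge1/\nu$.*

PROOF. The order of a simple group is divisible by 4, and $2^n$ does not divide $n!$. This gives the first claim of (a).

If $H$ is not solvable, it permutes the $k<n/2$ simple factors of the socle of $H/\mathrm{Rad}(H)$. The kernel of this action has height one, because outer automorphism groups of simple groups are solvable. The image lies in $S_k$. The height bound follows by induction on $n$.

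Now write $H=X/Y$ with $X\le S_n$ of least possible order. No proper subgroup of $X$ maps onto $H$. So $Y$ lies in every maximal subgroup of $X$, and is therefore nilpotent.

If $H$ is solvable, so is $X$. A solvable subgroup of $S_n$ has derived length at most $\frac52\log_3n$ [Dixon 1968]. Applying this to $H/H^\infty$ proves (b).

If $H$ is simple, take a maximal subgroup of $X$ containing the stabilizer of a moved point. This gives a faithful primitive action of $H$ on $m\le n$ points. By Maróti [2002], a primitive group of degree $m$ has order less than $m^{1+\log_2m}$, unless it is a Mathieu group or its socle is a power of some $A_k$ with $k\le m$. So for a suitable $\nu\ge9n^3$, either $|H|\le\nu$, or $H=A_k$ with $11\le k\le n$. In the first case (c) holds with $e=1$. In the second it follows from Lemma 3. □

### 5.2 Generating Perfect Subgroups

Let $L$ be the length of the walk that produces a random element.

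**LEMMA 5.** *From a word $y$ we can construct a list of $n^{O(1)}$ words, each of length at most $n^{O(\log n)}(|y|+L)$. The list always lies in $\langle y^G\rangle^\infty$, and it generates this group with probability at least $1/2$.*

PROOF. Let $X$ be a list with normal closure $A$, and let $H$ be a proper subgroup of $A$. Subgroup chains in $S_n$ have length at most $n^2$, so some $n^2$ conjugates of members of $X$ generate $A$. They still generate $A$ after all are conjugated by the same random $g$. Hence for some $x\in X$ we have $\Pr_g[x^g\notin H]\ge n^{-2}$.

Take $n^2$ independent random conjugates of each member of $X$. With probability at least $1/2$, one of them lies outside $H$. Multiply them in order, keeping each with probability $1/2$. Consider the first conjugate outside $H$, and fix all the other choices. Keeping it and dropping it cannot both give a product in $H$. So the product escapes $H$ with probability at least $1/4$.

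The expected number of such products needed to generate $A$ is thus at most $4n^2$. By Markov's inequality, $8n^2(\rho+1)$ of them fail to generate $A$ with probability at most $1/(2\rho+2)$.

The commutators of pairs of generators of $A$ have normal closure $[A,A]$. Start from $X=\{y\}$ and alternate the two constructions until we have generators for the $\rho$th derived subgroup. Each stage multiplies lengths by $n^{O(1)}$. Lemma 4(b) completes the proof. □

### 5.3 Isolating One Simple Factor

**LEMMA 6.** *There is a $t=n^{O(1)}$, with $t\geq n$, such that the following holds in every simple section $S$ of $S_n$. A product of at least $t$ independent elements, each uniform on some nontrivial conjugacy class, is within $2^{-n}$ of uniform.*

PROOF. Let $\phi$ be a nontrivial irreducible unitary representation with character $\chi$. Using the normalized Hilbert–Schmidt norm, put
$$\alpha(g)=\min_{|z|=1}\|\phi(g)-zI\|=\sqrt{2-2|\chi(g)|/\chi(1)} .$$
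This is a subadditive class function. Since $\chi(1)\ge2$ and $|\chi|^2$ has average 1, some $g$ has $\alpha(g)\ge1$.

By (LS), every $c\ne1$ then has $\alpha(c)\ge1/k$, where $k=O(n^2)$. That is, $|\chi(c)|/\chi(1)\le1-1/(2k^2)$. By Plancherel's formula and the Cauchy–Schwarz inequality, the squared total variation distance of the product from uniform is at most $|S|e^{-t/k^2}$. □

Let $H=S_1\times\dots\times S_j$ be a semisimple section. The *support* of an element is the set of its nontrivial coordinates. Write $H_A$ for the product of the factors indexed by $A$.

Consider a product of independent elements whose distributions are invariant under conjugation in $H$. Once we condition on their conjugacy classes, all their coordinates are independent, and Lemma 6 applies to each coordinate. This gives two constructions.

1. Given $x\in H$, a product of $t$ random conjugates of $x$ is nearly uniform in $H_{\mathrm{supp}\,x}$.
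2. Given samplers for $H_A$ and $H_{A'}$, a product of $O(t)$ commutators of independent samples is nearly uniform in $H_{A\cap A'}$. Indeed, each commutator is trivial outside $A\cap A'$. It is nontrivial at any given coordinate of $A\cap A'$ with probability at least $3/8$.

Each such product has error at most $n2^{-n}$. We use only $\exp(O(\log^4n))$ of them in constructing one word, and our success probabilities are at least $\exp(-O(\log^4n))$. We may therefore treat the products as exactly uniform.

**LEMMA 7.** *There is a randomized construction, depending only on $n$, of a word of length $\exp(O(\log^3n))$ in uniform elements of $H$ and their inverses. For each $i$, the value of this word is a small element of $S_i$ with probability at least $\exp(-O(\log^3n))$.*

PROOF. We describe the construction while analyzing it for $i=1$.

*Step 1.* Let $x=u^e$, with $u$ uniform in $H$ and $e$ uniform in $\{1,\ldots,n\}$. Guess a prime $\ell\le n$. With probability at least $1/(n^2\nu)$, the coordinate $x_1$ is small and has order $\ell$. Assume this.

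*Step 2.* Draw $s=\lceil\log_2n\rceil$ uniform elements $r_k$, and let $A$ be the union of the supports of the $[x,r_k]$. With probability at least $\nu^{-s}$, every $r_k$ commutes with $x$ in coordinate 1. Independently, each other coordinate in the support of $x$ is missed by $A$ with probability at most $2^{-s}$. So with probability at least $\nu^{-s}/2$,
$$A=\mathrm{supp}(x)\setminus\{1\}.$$
Assume this. We sample $H_A$ by applying construction 1 to each $[x,r_k]$ and multiplying the results.

*Step 3.* Form $n\nu\lceil\ln n\rceil$ independent elements $(xh)^{e}$. Here $h$ is uniform in $H_A$, and $e$ is uniform among the positive integers up to $n$ that $\ell$ does not divide.

Each of these elements is nontrivial in coordinate 1 and trivial outside $A\cup\{1\}$. In a coordinate of $A$, the element $xh$ is uniform. By Lemma 4(c), its power is trivial there with probability at least $1/(n\nu)$. Since $j<n/2$, the supports of these elements intersect in exactly $\{1\}$ with probability at least $1/2$.

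*Step 4.* Apply construction 1 to each of these elements. Combine the resulting samplers along a balanced binary tree, using construction 2. The root samples $S_1$. The tree has depth $O(\log^2n)$, and each level multiplies lengths by $n^{O(1)}$.

Output a sample from the root, raised to a random exponent in $\{1,\ldots,n\}$. It is small with probability at least $1/(n\nu)$. □

### 5.4 Descending Through the Layers

```
DESCEND:
  y ← a random element of G
  repeat at most 1 + log₂ n times
    Y ← the list of Lemma 5 for y
    z ← the word of Lemma 7, with each uniform element replaced by
        a product of O(nt) random conjugates of every member of Y
    do one of the following, each with probability 1/3:
      return z
      y ← z
      y ← [z, r] for a random element r
  return the empty word
```

**THEOREM 2.** *DESCEND returns a word of length $L\exp(O(\log^4n))$. Let $\bar G$ be any quotient of $G$ with $\mathrm{Rad}(\bar G)=1$, and let $M$ be any minimal normal subgroup of $\bar G$. With probability at least $\exp(-O(\log^4n))$, the image of the word is a nontrivial element of $M$ with at most $n\nu$ conjugates in $\bar G$.*

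PROOF. Each round multiplies lengths by $\exp(O(\log^3n))$, which gives the length bound.

We now work in $\bar G$. The group $M$ is semisimple. Let $C$ be its centralizer, so that $M\cap C=1$. Any normal subgroup that is not contained in $C$ meets $M$ nontrivially, and hence contains $M$.

We maintain the condition $y\notin C$, which holds initially with probability at least $1/2$. Under this condition, $P=\langle y^{\bar G}\rangle^\infty$ contains $M$.

With probability at least $1/2$, the list $Y$ generates $P$. Then each simple factor of $P/P^*$ is in the support of some member of $Y$. It stays in the support of a random conjugate of that member with probability at least $1/n$, since its normalizer has index less than $n$. By Lemma 6, the products used in DESCEND are uniform in $P/P^*$, up to the negligible error discussed above.

Lemma 7 therefore applies. For any simple factor $S_1$ of $P/P^*$ that we choose, the image of $z$ is a small element of $S_1$ with probability at least $\exp(-O(\log^3n))$. In that event $z$ has at most $n\nu$ conjugates in $\bar G/P^*$, because each factor contains at most $\nu$ of them. There are three cases.

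*Case 1: $P=M$.* Then $P^*=1$, and returning $z$ succeeds.

*Case 2: $P\ne M$ and $P^*\le C$.* Then $M$ embeds in $P/P^*$ as a product of factors. Choose $S_1$ among them. We have $z=mk$ with $1\ne m\in M$ and $k\in P^*\le C$, so $z\notin C$. We take the branch $y\leftarrow z$.

*Case 3: $P^*\not\le C$.* Then $M\le P^*$. Some maximal normal subgroup of $P$ contains $P\cap C$. It is the kernel of the projection onto one factor, which we choose as $S_1$. Then $z\notin C$.

The set $Z=\{r:[z,r]\in P^*\}$ is a subgroup of index at most $n\nu$, and it contains $M$. Its subgroup $Z_0=\{r\in Z:[z,r]\in C\}$ does not contain $M$. Otherwise $[z,M]$ would lie in $M\cap C=1$, contradicting $z\notin C$. So with probability at least $1/(2n\nu)$, the element $[z,r]$ lies in $P^*$ but not in $C$. We take the branch $y\leftarrow[z,r]$.

In Cases 2 and 3, the new $y$ lies in $MP^*$ and outside $C$. The new group $P_{\rm new}$ thus satisfies $M\le P_{\rm new}\le MP^*$. Since $MP^*/M\le(P/M)^*$, inequality (1) gives
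$$\lambda(P_{\rm new}/M)\le\lambda(P/M)-1 .$$
A perfect group of height zero is trivial. So Case 1 is reached after at most $\log_2n$ rounds, each of which succeeds with probability at least $\exp(-O(\log^3n))$. □

### 5.5 Testing Equality Through the Sensor

Nikolov and Segal [2012, Theorem 1.2] prove the following. Let $y_1,\ldots,y_r$ be a symmetric generating set of a finite group $P$. Then every element of $[P,P]$ is a product of $O(r^3)$ elements of the form $[x_1,y_1]\cdots[x_r,y_r]$, with $x_i\in P$.

**LEMMA 8.** *There is a $\gamma=n^{-O(1)}$, with $\gamma\le 1$, and a test with the following behavior. Given a word $w$ and a threshold $\theta$, let $P=\langle w^G\rangle^\infty$. With probability at least $1-\eta$, the test answers "visible" if $v(P)\ge\theta$, and "faint" if $v(P)\le\gamma\theta$. Its time is $n^{O(\log n)}\mathrm{poly}(|w|,L,1/\theta,\log(1/\eta))$.*

PROOF. Construct $O(\log(1/\eta))$ lists by Lemma 5, so that one of them generates $P$ except with probability $\eta/2$. Since $P$ is perfect, each of its elements is a product of at most $m=n^{O(1)}$ conjugates of members of that list and their inverses.

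By Lemma 1, if $v(P)\ge\theta$, then some listed word $a$ has $\bar d(a)\ge\theta/m$. Put $\gamma=1/(10m)$. If $v(P)\le\gamma\theta$, then every listed word has $\bar d(a)\le\theta/(5m)$.

Estimate each $\bar d(a)$ to within $\theta/(4m)$ by performing random conjugates of $a$ at random states. Answer "visible" if some estimate exceeds $\theta/(2m)$. □

### 5.6 The Inference Procedure

The test of Lemma 8 is unreliable between its two thresholds, and an arbitrary sensor need not leave a gap there. We show that one of logarithmically many thresholds always gives progress. Let
$$J=\lfloor\log_2n\rfloor,\qquad\theta_j=\epsilon\,(\gamma/n)^{J-j}\quad(0\le j\le J).$$

```
INFER:
  U ← the empty graph
  for each of n batches
    repeat exp(O(log⁴ n)) · log(n/δ) times
      y ← DESCEND
      for j = 1, …, J
        run CLASS(y, nν), treating two words g, h as equal when
          Lemma 8, with threshold θ_j / n, calls g h⁻¹ faint
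        unless it aborts, add the resulting graph to U as a new component
  return U
```

We can now prove our main result.

**THEOREM 3.** *Let the robot have undo. Let $G$ and the sensor be arbitrary, and let $\epsilon>0$. INFER runs in time*
$$\exp(O(\log^4n))\cdot\mathrm{poly}\big(|B|,\Delta,1/\epsilon,\log(1/\delta)\big).$$
*With probability at least $1-\delta$, its output satisfies the following.*

(a) *$v\big(K(U)^\infty\big)\le\epsilon$.*

(b) *Suppose every nontrivial perfect normal subgroup of $G$ has visibility greater than $\epsilon$. Then a word fixes every vertex of $U$ if and only if its value lies in $\mathrm{Rad}(G)$.*

*In particular, if also $\mathrm{Rad}(G)=1$ in (b), then $U$ decides exactly which words have the same value in $G$.*

PROOF. Since $1/\theta_j\le n^{O(\log n)}/\epsilon$, the time bound follows from Theorem 2 and Lemmas 2 and 8. Choose $\eta$ so that all tests behave as in Lemma 8, except with probability $\delta/2$.

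For (a), let $K$ be the kernel at the start of a batch, and suppose $v(K^\infty)>\epsilon$. We show that, except with probability $\delta/(2n)$, the batch reduces the number of nonabelian composition factors of $K$. Adding components can only shrink the kernel. By Lemma 4(a), this will prove (a).

Call a nontrivial perfect normal subgroup $P$ of $G$ *bright* if $v(P)>\theta_{\lambda(P)}$. The group $K^\infty$ is bright. Let $P$ be a minimal bright subgroup contained in it, and let $j=\lambda(P)$. Put $W=(P^*)^\infty$. By (1) and minimality,
$$v(W)\le\theta_{j-1}=\gamma\theta_j/n. \tag{2}$$

The group $P/P^*$ is a product of fewer than $n/2$ minimal normal subgroups of $G/P^*$. Let $X_1,X_2,\ldots$ be their preimages. Then $P=X_1^\infty X_2^\infty\cdots$. By Lemma 1(b), one of these preimages, say $X$, satisfies
$$v(X^\infty)>2\theta_j/n. \tag{3}$$

Define $R$ by $R/P^*=\mathrm{Rad}(G/P^*)$. Then $R^\infty=W$ and $\mathrm{Rad}(G/R)=1$. Also, $M=XR/R$ is a minimal normal subgroup of $G/R$.

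By Theorem 2, except with probability $\delta/(2n)$, the batch draws a word $y$ whose image is a nontrivial element of $M$ with at most $n\nu$ conjugates. Consider the run of CLASS for this $y$ and this $j$. Each word $w$ that it tests has its image in $M$.

- If $w\in R$, then $\langle w^G\rangle^\infty\le W$. By (2), the answer is "faint."
- If $w\notin R$, then $\langle w^G\rangle R=XR$, so $\langle w^G\rangle^\infty W\ge X^\infty$. By (2), (3) and Lemma 1(b), we have $v(\langle w^G\rangle^\infty)\ge\theta_j/n$. The answer is "visible."

So this run decides equality in $G/R$ correctly. It adds a component whose kernel is the centralizer $C$ of $M$ in $G$. Since $X\le K$, the quotient $K/(K\cap C)$ contains a copy of $M$ and is not solvable. The new kernel is a normal subgroup contained in $K\cap C$, so it has fewer nonabelian composition factors than $K$. This proves (a).

Under the hypothesis of (b), the visibility of $\langle w^G\rangle^\infty$ is zero when $w\in\mathrm{Rad}(G)$ and exceeds $\epsilon$ otherwise. So every run of CLASS decides equality in $G/\mathrm{Rad}(G)$. Hence every word with value in $\mathrm{Rad}(G)$ fixes all of $U$. Conversely, (a) forces $K(U)^\infty=1$, so $K(U)\le\mathrm{Rad}(G)$. □

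For transitive $G$, the dependence on $n$ and $\Delta$ together is $\exp(O(\log^4n\log\log n))$.

Theorem 3 does not learn the sensor, and it says nothing when $G$ is solvable. For Rubik's Cube, part (b) tracks where the corner and edge pieces are, but not how they are twisted.

### 5.7 Optimality

We now show that $K(U)^\infty$ cannot be replaced by $K(U)$ in Theorem 3(a). This holds even though the true update graph has only $n$ vertices and trivial kernel.

**THEOREM 4.** *For each odd prime $\ell$, there is a distribution on environments with $n=\ell^3$ binary variables, $2\ell+2$ actions with undo, and a Boolean sensor. In each of them, $G$ is a metabelian $\ell$-group of diameter $O(\ell^4)$. Suppose a procedure reads the sensor at most $T=2^{\ell/4}$ times and outputs a graph $U$ with at most $T$ vertices. Then $v(K(U))\ge1/3$ with probability $1-o(1)$ as $\ell\to\infty$.*

PROOF. The variables form $\ell$ copies of the plane $\mathbb F_\ell^2$. Each plane holds a single 1, which starts at the origin. Choose $a_1,\ldots,a_\ell\in\mathbb F_\ell^\ell$ uniformly, and let $m=(\ell-1)/2$. In plane $i$, the actions are
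$$t_j:(x,y)\mapsto(x+a_{ij},\,y)\quad(1\le j\le\ell),\qquad f:(x,y)\mapsto(x,\,y+x^m),$$
together with their inverses. The sensor is a uniformly random Boolean function.

The normal closure of $f$ is elementary abelian of rank at most $\ell^2$. It is spanned by conjugates of $f$ under the commuting $t_j$. This gives the claims about $G$.

*Formal states.* Let $\Omega$ be the set of pairs $(e,F)$, where $e\in\mathbb F_\ell^\ell$ and $F$ is a form of degree $m$ in $z=(z_1,\ldots,z_\ell)$. Let $t_j$ add 1 to $e_j$, and let $f$ add $\langle z,e\rangle^m$ to $F$. If a word takes $(0,0)$ to $(e,F)$, then it takes the 1 in plane $i$ to the point $(\langle a_i,e\rangle,F(a_i))$.

A nonzero polynomial of degree at most $m$ vanishes at a random point with probability less than $1/2$. So two distinct formal states give the same real state with probability at most $2^{-\ell}$.

Because $m<\ell$, the $m$th powers of linear forms span all forms of degree $m$. Hence the actions are transitive on $\Omega$, and
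$$\log_2|\Omega|\ge\binom{3m}{m}\ge3^m>T^2\ge\log_2(|U|!)$$
for large $\ell$. The words that fix every vertex of $U$ induce a subgroup of index at most $|U|!$ in the group acting on $\Omega$. The stabilizer of $(0,0)$ has the larger index $|\Omega|$. So some word $w_U$, depending only on $U$, fixes every vertex of $U$ and moves $(0,0)$.

*Coupling.* Run the procedure against a random Boolean function on $\Omega$. The formal states it observes, its output $U$, and the word $w_U$ are then independent of the $a_i$.

Consider the observed formal states, together with $(0,0)$ and $(0,0)w_U$. Except with probability $(T+2)^22^{-\ell}=o(1)$, distinct ones among them give distinct real states. We can couple this run with the real one so that they agree in that event. The sensor values at unobserved real states are then still independent fair bits. Also, with probability $1-o(1)$ the matrix $(a_{ij})$ is invertible, so that $|Q|\ge\ell^\ell$.

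In these events $K(U)$ moves the initial state. It is a normal subgroup of an $\ell$-group that is transitive on $Q$, so all its orbits on $Q$ have the same size, which is at least $\ell$. For random $q\in Q$ and $h\in K(U)$, the states $q$ and $qh$ are therefore distinct and unobserved with probability $1-o(1)$.

It follows that the expectation of $v(K(U))$ is at least $1/2-o(1)$. For a Boolean sensor, visibility never exceeds $1/2$. The theorem follows by Markov's inequality. □

## 6. Inference with a Paint Action

In the Grid World of Rivest and Schapire, the robot can paint the square it faces. This puts that world outside the scope of their theorem on permutation environments. With an arbitrary sensor, painting is a help.

We extend our model as follows. The states are all of $\{0,1\}^n$. A known set of actions, the *moves*, permute the variables and generate a transitive group. Two known *paint* actions set variable 1 to 0 and to 1. Any other action may be an arbitrary function from states to states.

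**THEOREM 5.** *Suppose two independent uniform states give different sensations with probability at least a given $\epsilon>0$. Then, without undo, in time polynomial in $n$, $|B|$, $1/\epsilon$ and $\log(1/\delta)$, and with probability at least $1-\delta$, the robot finds the permutations performed by the moves, up to renaming. It can then evaluate the sensor, and the result of any action, at any chosen state in polynomial time.*

PROOF. Write $iw$ for the position to which a sequence $w$ of moves carries the content of position $i$. A lazy random walk of polynomial length carries any given content to any given position with probability at least $1/(2n)$ [Rivest and Schapire 1994, Corollary 1].

With high probability, a longer walk $Z$ therefore brings every content through position 1. Perform $Z$ while painting at each step according to a random string $s$. The resulting state $x(s)$ is uniform and depends only on $s$, so it can be recreated at will.

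To test whether $1w=1$, choose $s$, a random bit $c$ and a random walk $r$. For each $\sigma\in\{0,1\}$, create $x(s)$, paint $\sigma$, perform $w$, paint $c$, perform $r$, and sense.

If $1w=1$, the two readings agree. Otherwise the two final states form a uniform edge of the cube in direction $1wr$. Let $I_i$ be the probability that the sensor differs across a uniform edge in direction $i$. Changing one coordinate at a time shows that $\sum_iI_i\ge\epsilon$. So the readings differ with probability at least $\epsilon/(2n)$.

Next, suppose $1u\ne1u'$. With probability at least $1/(2n)$, a random walk $r$ has $1ur=1$, and hence $1u'r\ne1$. So we can decide whether $1u=1u'$, and breadth-first search from position 1 finds the permutations. With these known, the robot can choose its paints along $Z$ to create any state.

To read a variable, first find by sampling an edge of the cube across which the sensor differs, say in direction $j$. Perform $Z$, followed by moves that carry the content of interest to position $j$. Leave that content unpainted, and paint all the others so that they finally agree with the chosen edge. The sensor then reveals the content. Recreating a state $n$ times lets us read the whole result of any action on it. □

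For example, suppose the sensor is a nonconstant Boolean decision tree of depth $O(\log n)$. Suppose also that the other actions update each variable by a decision tree of that depth. Then Theorem 5 and the algorithm of Kushilevitz and Mansour give a perfect model in polynomial time. Such actions can have conditional effects, a case that Rivest and Schapire list as open. Our result still requires the moves themselves to be unconditional.

## 7. Conclusions and Open Problems

We have shown that the dynamics of a permutation environment can be far easier to infer than its diversity or its rank suggests. For the symmetric and alternating groups on binary variables, any sensor that is not nearly constant reveals the hidden variables in polynomial time. With undo, the visible nonsolvable part of any transitive group can be found in quasi-polynomial time. Some nilpotent dynamics remain out of reach.

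We leave the following questions open.

- Can Theorem 3 be made polynomial in $n$ and $\Delta$?
- Theorem 3 leaves a solvable factor unaccounted for, while Theorem 4 concerns nilpotent groups. Can everything be inferred apart from a nilpotent normal subgroup?
- For which groups can undo be dispensed with? The proof of Theorem 1 needs many elements of small order.
- What can be inferred through an arbitrary sensor when the actions are unreliable?
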